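\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\hchi}{\widehat{\chi}_{n}^{2}}

\begin{document}
\title[$\chi^{2}$ estimation with $o(n)$ linear constraints]{Estimation of the chi-square divergence with application to tests of $o(n)$ linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{chi-square divergence, linear constraints, increasing dimension, $U$-statistics, Gaussian matrices, marginal distributions}
\subjclass{62G10, 62G20, 62H15}

\begin{abstract}
Broniatowski and Leorato proved that their estimate of the $\chi^{2}$ divergence between a distribution and a set of $k$ linear constraints is asymptotically normal under the null hypothesis, in a range where $k=o(n^{1/3})$. We define a corrected estimate which is asymptotically normal for every $k\to\infty$ with $k=o(n)$, provided that the linear combinations of the constraint functions have bounded kurtosis. No independence or symmetry of these functions is assumed. The theorem covers the null hypothesis, local alternatives and, under a Lindeberg condition, all other alternatives, with a single variance which can be estimated from the data. No estimator has this limit law in a larger range of $k$.

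We apply the method to tests of marginal distributions and to confidence intervals for the corresponding divergence.
\end{abstract}

\maketitle

\section{Introduction}

The $\chi^{2}$ divergence is convenient for models defined by linear constraints, because the projection of a distribution on such a model solves a linear system. When the number of constraints grows with the sample size, inverting the empirical matrix of this system creates a bias, which limits the number of constraints that can be used. This paper removes that bias. We begin with the notation.

Let $X_{1},\ldots,X_{n}$ be i.i.d.\ with law $P$ and empirical measure $P_{n}$, and write $Pf=\int f\,dP$. For a signed measure $Q$ of total mass 1, let $\chi^{2}(Q,P)=P(dQ/dP-1)^{2}$ if $Q\ll P$, and $\chi^{2}(Q,P)=\infty$ otherwise. Given functions $f_{1},\ldots,f_{k}$ and numbers $a_{1},\ldots,a_{k}$, with $k=k(n)$, set
\[
\Omega_{n}=\{Q:\ Q1=1,\ Qf_{i}=a_{i},\ 1\leq i\leq k\},\qquad
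\chi^{2}=\chi^{2}(\Omega_{n},P)=\inf_{Q\in\Omega_{n}}\chi^{2}(Q,P).
\]
The problem is to estimate $\chi^{2}$ and to test $H_{0}:P\in\Omega_{n}$ against $H_{1}:P\notin\Omega_{n}$.

Broniatowski and Leorato \cite{BL} insert $P_{n}$ in the dual representation of the divergence and obtain an estimate $\chi_{n,k}^{2}$. Their main result, Theorem 3.7, states that under $H_{0}$
\begin{equation}
\frac{n\chi_{n,k}^{2}-k}{\sqrt{2k}}\dto N(0,1).\label{BLlimit}
\end{equation}
They assume that the $f_{i}$ belong to a fixed Koml\'os--Major--Tusn\'ady (KMT) class with a suitable rate, that $k\to\infty$, and that
\begin{equation}
\lambda_{1,k}^{-1}\,k^{3/2}n^{-1/2}\to0,\label{BLrate}
\end{equation}
where $\lambda_{1,k}$ is the smallest eigenvalue of the covariance matrix of the $f_{i}$. This forces $k=o(n^{1/3})$. Their limit law under $H_{1}$, Theorem 2.6, concerns a fixed class of functions.

Limits of the form \eqref{BLlimit} are known for empirical likelihood and related criteria, with $k$ at most $o(n^{1/2})$; see \cite{DIN}, \cite{HMV}, \cite{CPQ}, \cite{PS13}. The statistic $n\chi_{n,k}^{2}$ is Hotelling's $T^{2}$ up to a factor $n/(n-1)$. Its null distribution has been obtained for $k$ proportional to $n$ under structural assumptions, namely independent coordinates in \cite{PZ} and \cite{LPZ}, and a distributional invariance of the moment functions in \cite{BoL}.

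Under $H_{1}$ the question is the estimation of a quadratic form in the inverse of an unknown Gram matrix. The bias can be reduced by expanding the inverse in a series and estimating each term by a $U$-statistic. This is the method of higher order influence functions of \cite{RLTV} and \cite{LMNR}; see also \cite{KV} and \cite{LLGL}. The closest result known to us is due to Chang and Kuchibhotla \cite{CK}. Under fourth moment conditions they obtain asymptotic normality at rate $\sqrt{n}$ when $k\log^{2}n=o(n)$. Their normalization is the standard deviation of the linear term, which vanishes here under $H_{0}$.

Our estimate $\hchi$ belongs to the same family. Let $q$ be the density, with respect to $P$, of the projection of $P$ on $\Omega_{n}$. Theorem \ref{th:main} states that
\begin{equation}
\frac{\hchi-\chi^{2}}{s_{n}}\dto N(0,1),\qquad
s_{n}^{2}=\frac{\Var_{P}(q^{2})}{n}+\frac{2k(1+\chi^{2})^{2}}{n^{2}},\label{mainlimit}
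\end{equation}
whenever $k\to\infty$, $k=o(n)$ and the linear combinations of the $f_{i}$ have bounded kurtosis. The only other hypothesis is a Lindeberg condition on $q^{2}$, which is automatic under $H_{0}$ and under local alternatives. Under $H_{0}$ we have $s_{n}=\sqrt{2k}/n$, as in \eqref{BLlimit}. In general $s_{n}$ can be estimated, so that \eqref{mainlimit} gives confidence intervals for $\chi^{2}$ whether or not the model holds. Theorem \ref{th:lower} shows that, when $k/n\not\to0$, no estimator satisfies \eqref{mainlimit}, even for Gaussian data.

We also prove \eqref{mainlimit} under a second hypothesis, which allows unbounded kurtosis and is implied by the assumptions of \cite{BL}. The larger range of $k$ is obtained for the corrected estimate, and is not claimed for $\chi_{n,k}^{2}$ itself. In the setting of \cite{BL} the two standardized statistics differ by $o_{P}(1)$, and \eqref{BLlimit} is recovered.

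The logarithmic factor is removed as follows. The expansion uses $U$-statistics of order $j$ up to about $\log n$, and bounding a symmetrized kernel by the kernel itself may lose a factor $j!$ in the variance. We use instead Bargmann's isometry \cite{Bar} between symmetric tensors and polynomials in complex Gaussian variables. It expresses each variance exactly through one Gaussian matrix, whose norm is easy to bound.

Section 2 defines the estimator. Section 3 contains the limit theorem, the comparison with $\chi_{n,k}^{2}$ and the lower bound. Section 4 treats marginal distributions.

\section{The corrected estimator}

\subsection{Some properties of the projection}

The law $P$, the sample space, the $f_{i}$ and the $a_{i}$ may all depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{2}$ for the Hilbert--Schmidt norm. Inequalities between symmetric matrices refer to quadratic forms. The letter $C$ denotes constants which do not depend on $n$.

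Put $p=k+1$, $\phi=(1,f_{1},\ldots,f_{k})'$ and $a=(1,a_{1},\ldots,a_{k})'$. Assume that $P|\phi|^{4}<\infty$ and that $G=P\phi\phi'$ is invertible. Let $V$ be the linear span of the coordinates of $\phi$, and define
\[
z=G^{-1/2}\phi,\qquad \ell=G^{-1/2}a,\qquad q=\ell'z,\qquad \theta=|\ell|^{2}=Pq^{2}.
\]
A measure $r\,dP$ with $r\in L_{2}(P)$ belongs to $\Omega_{n}$ if and only if $P(rz)=\ell$, that is, if and only if $q$ is the orthogonal projection of $r$ on $V$. Its divergence is then $Pr^{2}-1$. Hence $q\,dP$ is the projection of $P$ on $\Omega_{n}$, and
\begin{equation}
1+\chi^{2}=\theta=a'G^{-1}a=\sup_{u\in\mathbb{R}^{p}}\,(2a'u-u'Gu).\label{dual}
\end{equation}
This is the dual representation of \cite{BL}, and $1+\chi_{n,k}^{2}=a'(P_{n}\phi\phi')^{-1}a$.

Our hypotheses involve two quantities which do not depend on the basis of $V$:
\[
\kappa=\sup_{g\in V,\ Pg^{2}=1}Pg^{4},\qquad
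R=\sup_{g\in V,\ Pg^{2}=1}P(|z|^{2}g^{2})=\|P(|z|^{2}zz')\|.
\]
The Cauchy--Schwarz inequality and a trace bound give
\[
\kappa\leq R\leq\kappa p,\qquad p^{2}\leq P|z|^{4}\leq Rp.
\]
We shall assume one of the following conditions.
\begin{itemize}
\item[(A)] $\kappa=O(1)$ and $k=o(n)$.
\item[(B)] $R\log n=o(n)$.
\end{itemize}
Each of them implies $p\leq R=o(n)$. The kurtosis $\kappa$ is bounded, for instance, when $(f_{1},\ldots,f_{k})$ has a log-concave law. Condition (B) is suited to indicator functions of small cells.

Define
\[
\Delta=zz'-I,\qquad\psi=\ell'\Delta\ell=q^{2}-\theta,\qquad\xi=\Delta\ell=qz-\ell,
\]
and set $\sigma^{2}=P\psi^{2}$ and $\Gamma=P\xi\xi'$. Thus
\begin{equation}
(ns_{n})^{2}=n\sigma^{2}+2k\theta^{2}.\label{sn}
\end{equation}
Let $\eta=1$ where $q\geq0$ and $\eta=-1$ elsewhere, and put $y=\eta z-P(\eta z)$ and $\Sigma=Pyy'$. For the functions just introduced, a subscript $i$ means evaluation at $X_{i}$.

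The next lemma shows that $\xi$ can be replaced by $\sqrt{\theta}\,y$. This is why $s_{n}$ has the same form for every $P$.

\begin{lem}\label{lem:moments}
Assume $R\leq n$. Then
\begin{enumerate}
\item[(i)] $\Sigma\leq I$, \ $k\leq\tr\Sigma^{2}\leq p$, \ $P|y|^{4}\leq CRk$ \ and \ $E(y_{1}'y_{2})^{4}\leq CR^{2}k$;
\item[(ii)] $\|\Gamma\|_{2}\leq2ns_{n}$ \ and \ $E(\xi_{1}'\xi_{2}-\theta y_{1}'y_{2})^{2}\leq C\sqrt{R/n}\,(ns_{n})^{2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\Sigma=I-bb'$ with $b=P(\eta z)$ and $|b|\leq1$, which gives the first two claims. For $|u|=1$,
\[
P\big(|y|^{2}(u'y)^{2}\big)\leq4P\big((|z|^{2}+1)((u'z)^{2}+1)\big)\leq16R.
\]
Hence $P(|y|^{2}yy')\leq16RI$. The trace of this matrix is $P|y|^{4}$. Its squared Hilbert--Schmidt norm is $E|y_{1}|^{2}|y_{2}|^{2}(y_{1}'y_{2})^{2}\geq E(y_{1}'y_{2})^{4}$.

(ii) For symmetric $H$ we have $P(z'Hz)^{2}\leq P(|z|^{2}|Hz|^{2})\leq R\|H\|_{2}^{2}$. By duality,
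\begin{equation}
\|P(wzz')\|_{2}\leq(R\,Pw^{2})^{1/2},\qquad w\in L_{2}(P).\label{HS}
\end{equation}
Since $0\leq\Gamma\leq P(q^{2}zz')=\theta I+P(\psi zz')$, we get $\|\Gamma\|_{2}\leq\theta\sqrt{p}+\sigma\sqrt{R}\leq2ns_{n}$.

The vector $\delta=\xi-\sqrt{\theta}\,y$ is the centered version of $\eta(|q|-\sqrt{\theta})z$, and $(|q|-\sqrt{\theta})^{2}\leq|\psi|$. Therefore $P\delta\delta'\leq P(|\psi|zz')$, and \eqref{HS} gives
\[
\|P\delta\delta'\|_{2}\leq\sigma\sqrt{R}\leq\sqrt{R/n}\;ns_{n}.
\]
Now $\xi_{1}'\xi_{2}-\theta y_{1}'y_{2}=\delta_{1}'\xi_{2}+\sqrt{\theta}\,y_{1}'\delta_{2}$. The second moments of these two terms are at most $\|P\delta\delta'\|_{2}\|\Gamma\|_{2}$ and $\|P\delta\delta'\|_{2}\,\theta\sqrt{p}$.
\end{proof}

\subsection{A preliminary estimate of the Gram matrix}

We take $n=2m$ even, discarding one observation if necessary, and put $L=\lceil2\log_{2}n\rceil$. A \emph{half-sample} is a subset $S$ of $\{1,\ldots,n\}$ with $m$ elements.

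We need a rough estimate of $G$ computed from the complement $S^{c}$. Under fourth moments the empirical Gram matrix may have very large eigenvalues, so we downweight observations as in Maronna's $M$-estimators of scatter \cite{Mar}. Let $\tau=\sqrt{nk}$ under (A), and $\tau=n/(2500\log n)$ under (B). For positive definite $M$ define
\[
\Phi(M)=\frac{1}{m}\sum_{i\in S^{c}}\min\Big(1,\frac{\tau}{\phi_{i}'M^{-1}\phi_{i}}\Big)\phi_{i}\phi_{i}'.
\]
Start from $M_{0}=m^{-1}\sum_{i\in S^{c}}\phi_{i}\phi_{i}'$ and set $M_{t+1}=\Phi(M_{t})$. If $M_{0}$ is invertible, so are all the iterates. Let $\mathcal{E}(S)$ be the event that $M_{0}$ is invertible and
\[
\tfrac{4}{5}G\leq M_{L}\leq\tfrac{4}{3}G.
\]

We use two published inequalities. The first is the matrix Bernstein inequality \cite[Theorem 1.4]{Tro}. If $Y_{i}$ are independent centered symmetric $p\times p$ matrices with $\|Y_{i}\|\leq b$ and $\|\sum EY_{i}^{2}\|\leq v$, then
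\begin{equation}
\Pr\Big\{\Big\|\sum Y_{i}\Big\|\geq t\Big\}\leq2p\exp\Big(-\frac{t^{2}/2}{v+bt/3}\Big).\label{bernstein}
\end{equation}
The second is Theorem 1 of Tikhomirov \cite{Tik}, for fourth moments. Let $Y_{1},\ldots,Y_{m}$, with $m\geq2p$, be i.i.d.\ centered vectors in $\mathbb{R}^{p}$ with invertible covariance $\Sigma_{0}$, such that $E(u'Y_{1})^{4}\leq K(u'\Sigma_{0}u)^{2}$ for all $u$. Then, for an absolute constant $C$ and with probability at least $1-1/p$,
\begin{equation}
\frac{\|m^{-1}\sum Y_{i}Y_{i}'-\Sigma_{0}\|}{C\|\Sigma_{0}\|}\leq\frac{\max_{i}Y_{i}'\Sigma_{0}^{-1}Y_{i}}{m}+\sqrt{\frac{Kp}{m}}\Big(1+\log^{4}\frac{m}{p}\Big).\label{tikhomirov}
\end{equation}

\begin{lem}\label{lem:pilot}
Under \emph{(A)} or \emph{(B)}, $\Pr\mathcal{E}(S)\geq1-Cn^{-1/2}$.
\end{lem}

\begin{proof}
The iteration commutes with changes of basis, so we may take $\phi=z$ and $G=I$. For $s\in\{4/5,8/3\}$, the weight in $\Phi(sI)$ is $w=\min(1,s\tau/|z|^{2})$, and $0\leq1-w\leq|z|^{2}/(s\tau)$. In both cases $R=o(\tau)$. Hence $\frac{9}{10}I\leq E\Phi(sI)\leq I$ for large $n$. We claim that
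\begin{equation}
\Pr\{\|\Phi(sI)-E\Phi(sI)\|>1/10\}\leq Cn^{-1/2}.\label{conc}
\end{equation}
Inequality \eqref{bernstein}, with $b=3\tau$, $v=3m\tau$ and $t=m/10$, bounds this probability by $2p\exp(-n/(1240\tau))$. This proves \eqref{conc} under (B), and under (A) when $k\leq\sqrt{n}$. Under (A) with $k>\sqrt{n}$, apply \eqref{tikhomirov} to the vectors $\sqrt{w(X_{i})}\,z_{i}$ multiplied by independent random signs, with $K=2\kappa$. The right-hand side tends to 0 because $\tau=o(n)$ and $p=o(n)$, and the exceptional probability is at most $1/p\leq n^{-1/2}$.

Moreover $\Pr\{\tr M_{0}>n^{2}\}\leq p/n^{2}$. Thus, with probability at least $1-Cn^{-1/2}$,
\[
\Phi(\tfrac{4}{5}I)\geq\tfrac{4}{5}I,\qquad\Phi(\tfrac{8}{3}I)\leq\tfrac{4}{3}I,\qquad\|M_{0}\|\leq n^{2}.
\]
The map $\Phi$ is increasing, and $\Phi(cM)\leq c\Phi(M)$ for $c\geq1$. Since $M_{0}\geq\Phi(\frac{4}{5}I)\geq\frac{4}{5}I$, induction gives $M_{t}\geq\frac{4}{5}I$ for all $t$. If $M_{t}\leq sI$ with $s\geq8/3$, then $M_{t+1}\leq\frac{3s}{8}\Phi(\frac{8}{3}I)\leq\frac{s}{2}I$. Hence $\|M_{L}\|\leq\max(2^{-L}n^{2},4/3)=4/3$.
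\end{proof}

\subsection{The estimator $\hchi$}

For a kernel $h$ of $r$ observations, let $U_{S}h$ be its average over all ordered $r$-tuples of distinct indices in $S$. With $M=M_{L}$, define
\begin{equation}
\vartheta(S)=\sum_{r=0}^{L}U_{S}\Big[a'(I-M^{-1}\phi_{1}\phi_{1}')\cdots(I-M^{-1}\phi_{r}\phi_{r}')M^{-1}a\Big],\label{vartheta}
\end{equation}
and set $\vartheta(S)=1$ if $M_{0}$ is singular. The first two terms add up to the empirical version of the criterion in \eqref{dual} at $u=M^{-1}a$. If repeated indices were allowed, \eqref{vartheta} would be a partial sum of the Neumann series for the plug-in estimate of $\theta$ on $S$.

Let $J=\lceil n^{1/4}\rceil$. Draw half-samples $S_{1},\ldots,S_{J}$ uniformly, independently of each other and of the data, and put
\begin{equation}
\widehat{\theta}=\frac{1}{2J}\sum_{b=1}^{J}\big(\vartheta(S_{b})+\vartheta(S_{b}^{c})\big),\qquad\hchi=\widehat{\theta}-1.\label{estimator}
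\end{equation}
A single split would omit half of the pairs of observations and double the variance under $H_{0}$. The repeated splits avoid this loss, and they also provide an estimate of $s_{n}^{2}$:
\[
\widehat{v}=\frac{1}{4J}\sum_{b=1}^{J}\big(\vartheta(S_{b})-\vartheta(S_{b}^{c})\big)^{2},\qquad
\widehat{s}_{n}^{\,2}=\max\Big(\widehat{v}-\frac{2k\widehat{\theta}^{2}}{n^{2}},\ \frac{2k\widehat{\theta}^{2}}{n^{2}}\Big).
\]

\section{Test of an increasing number of linear constraints}

\subsection{Variance of the correction terms}

Let $W$ be a centered Gaussian symmetric matrix whose entries have the same covariances as those of $\Delta$. Thus $u'Wu$ is the $P$-Brownian bridge evaluated at $(u'z)^{2}$. Set
\[
\Lambda=\big(E\|W\|^{2L}\big)^{1/L},\qquad\omega=8\Lambda/n.
\]

\begin{lem}\label{lem:Lambda}
We have $\Lambda\leq C\min\{\kappa(p+L),\,R(\log p+L)\}$. In particular, $\Lambda=o(n)$ under \emph{(A)} or \emph{(B)}.
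\end{lem}

\begin{proof}
The unit sphere has a $1/4$-net with at most $9^{p}$ points, and $\|W\|$ is at most twice the maximum of $|u'Wu|$ over this net. Since $\Var(u'Wu)\leq\kappa$,
\[
\Pr\{\|W\|>t\}\leq2\cdot9^{p}e^{-t^{2}/(8\kappa)}.
\]
Every centered Gaussian symmetric matrix also satisfies $\Pr\{\|W\|>t\}\leq2p\exp(-t^{2}/(2\|EW^{2}\|))$, by \cite[Theorem 1.2]{Tro}. Here $EW^{2}=P\Delta^{2}\leq RI$. Finally, a tail bound $Ke^{-t^{2}/v}$ with $K\geq1$ implies $\Lambda\leq v(\log K+L)$.
\end{proof}

Let $Z=(W+\mathrm{i}\widetilde{W})/\sqrt{2}$, where $\widetilde{W}$ is an independent copy of $W$. Write $(m)_{j}=m(m-1)\cdots(m-j+1)$.

\begin{lem}\label{lem:key}
Let $S$ be a half-sample and $j\leq L\leq n/4$.
\begin{enumerate}
\item[(i)] For every real $j$-linear form $F$ on symmetric matrices, extended multilinearly to complex arguments,
\[
E\big(U_{S}F(\Delta_{1},\ldots,\Delta_{j})\big)^{2}=\frac{E|F(Z,\ldots,Z)|^{2}}{(m)_{j}}.
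\]
\item[(ii)] For nonrandom real matrices $H_{0},\ldots,H_{j}$,
\[
E\big(U_{S}[\ell'H_{0}\Delta_{1}H_{1}\cdots\Delta_{j}H_{j}\ell]\big)^{2}\leq\theta^{2}\omega^{j}\prod_{t=0}^{j}\|H_{t}\|^{2}.
\]
\item[(iii)] For $j\geq2$, the kernel $h_{j}=\ell'\Delta_{1}\cdots\Delta_{j}\ell$ satisfies
\[
E(U_{S}h_{j})^{2}\leq16j^{2}\omega^{j-2}\|\Gamma\|_{2}^{2}/n^{2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $F^{s}$ be the average of $F$ over all permutations of its arguments. The $\Delta_{i}$ are independent and centered, so terms with different index sets are orthogonal. The left-hand side therefore equals $\binom{m}{j}^{-1}EF^{s}(\Delta_{1},\ldots,\Delta_{j})^{2}$, and it suffices to prove
\begin{equation}
j!\,EF^{s}(\Delta_{1},\ldots,\Delta_{j})^{2}=E|F(Z,\ldots,Z)|^{2}.\label{isometry}
\end{equation}
Write $W=\sum_{\nu}g_{\nu}A_{\nu}$, with independent standard normal $g_{\nu}$ and fixed symmetric $A_{\nu}$. For a multi-index $\alpha$ with $|\alpha|=j$, let $F_{\alpha}$ be the value of $F^{s}$ on a list in which $A_{\nu}$ occurs $\alpha_{\nu}$ times. By multilinearity, the expectation on the left of \eqref{isometry} depends only on the covariance of $\Delta$. It thus equals $\sum_{\alpha}(j!/\alpha!)F_{\alpha}^{2}$.

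On the other hand $Z=\sum_{\nu}\zeta_{\nu}A_{\nu}$, with independent standard complex normal $\zeta_{\nu}$, so that
\[
F(Z,\ldots,Z)=\sum_{|\alpha|=j}\frac{j!}{\alpha!}F_{\alpha}\zeta^{\alpha}.
\]
The monomials $\zeta^{\alpha}$ are orthogonal and $E|\zeta^{\alpha}|^{2}=\alpha!$. This proves \eqref{isometry}.

(ii) Minkowski's inequality gives $E\|Z\|^{2j}\leq(2\Lambda)^{j}$, and $(m)_{j}\geq(n/4)^{j}$. Apply (i).

(iii) We have $h_{j}=\xi_{1}'\Delta_{2}\cdots\Delta_{j-1}\xi_{j}$. Let $\overline{h}_{j}$ be its average over permutations of the $j-2$ middle arguments. The kernels $h_{j}$ and $\overline{h}_{j}$ have the same symmetrization, and symmetrization does not increase the $L_{2}$ norm. Applying \eqref{isometry} conditionally on $X_{1}$ and $X_{j}$, with $Z$ independent of the data, we get
\[
E(U_{S}h_{j})^{2}\leq\frac{j!}{(m)_{j}}E\overline{h}_{j}^{\,2}=\frac{j(j-1)}{(m)_{j}}E|\xi_{1}'Z^{j-2}\xi_{j}|^{2}.
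\]
For a fixed complex matrix $H$, $E|\xi_{1}'H\xi_{j}|^{2}=\tr(\Gamma H\Gamma H^{*})\leq\|H\|^{2}\|\Gamma\|_{2}^{2}$. We conclude as in (ii).
\end{proof}

\subsection{Expansion of the estimator}

For a set $S$ of indices, define
\[
\Psi(S)=-U_{S}\psi+\theta\,U_{S}[y_{1}'y_{2}],\qquad\Psi_{n}=\Psi(\{1,\ldots,n\}).
\]
The two terms are centered and orthogonal, so
\begin{equation}
E\Psi(S)^{2}=\frac{\sigma^{2}}{|S|}+\frac{2\theta^{2}\tr\Sigma^{2}}{|S|(|S|-1)}.\label{varPsi}
\end{equation}
This is at most $Cs_{n}^{2}$ when $|S|\geq n/2$.

\begin{prop}\label{prop:expansion}
Assume $L\leq n/4$, $R\leq n$ and $\Lambda\leq n/400$. For every half-sample $S$,
\[
E\Big[\big(\vartheta(S)-\theta-\Psi(S)\big)^{2}1_{\mathcal{E}(S)}\Big]\leq C\Big(\frac{\Lambda}{n}+\sqrt{\frac{R}{n}}\Big)s_{n}^{2},
\]
where $C$ is an absolute constant.
\end{prop}

\begin{proof}
Condition on the observations in $S^{c}$, and suppose that $\mathcal{E}(S)$ holds. Put $A=G^{1/2}M_{L}^{-1}G^{1/2}$ and $D=I-A$, so that $\|D\|\leq1/4$ and $\|A\|\leq5/4$. The kernel of order $r$ in \eqref{vartheta} equals
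\[
\ell'(D-A\Delta_{1})\cdots(D-A\Delta_{r})A\ell.
\]
Expanding the products, we obtain
\begin{equation}
\vartheta(S)=\sum_{j=0}^{L}(-1)^{j}\sum_{|\nu|\leq L-j}U_{S}\big[\ell'D^{\nu_{0}}A\,\Delta_{1}\,D^{\nu_{1}}A\cdots\Delta_{j}\,D^{\nu_{j}}A\ell\big],\label{expand}
\end{equation}
where $\nu=(\nu_{0},\ldots,\nu_{j})$ has nonnegative integer entries with sum $|\nu|$.

Since $\sum_{t\geq0}D^{t}A=I$, the inner sum becomes $U_{S}h_{j}$ when the restriction on $\nu$ is dropped. The added terms satisfy
\[
\sum_{|\nu|>L-j}\prod_{t=0}^{j}\|D^{\nu_{t}}A\|\leq\Big(\frac{5}{4}\Big)^{j+1}2^{-(L-j+1)}\sum_{\nu}2^{-|\nu|}=\frac{5}{4}\,5^{j}\,2^{-L}.
\]
As $\omega\leq1/50$, Lemma \ref{lem:key}(ii) shows that the $L_{2}$ norm of $\vartheta(S)-\sum_{j=0}^{L}(-1)^{j}U_{S}h_{j}$ is at most
\[
\frac{5}{4}\,\theta\,2^{-L}\sum_{j\geq0}(5\sqrt{\omega})^{j}\leq C\theta n^{-2}\leq Cs_{n}/n.
\]

Now $h_{0}=\theta$, $h_{1}=\psi$ and $h_{2}=\xi_{1}'\xi_{2}$. By Lemma \ref{lem:moments}(ii), the degenerate $U$-statistic $U_{S}[h_{2}-\theta y_{1}'y_{2}]$ has second moment at most $C\sqrt{R/n}\,s_{n}^{2}$. By Lemmas \ref{lem:key}(iii) and \ref{lem:moments}(ii), the sum of the terms with $j\geq3$ has $L_{2}$ norm at most
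\[
8s_{n}\sum_{j\geq3}j\,\omega^{(j-2)/2}\leq C\sqrt{\omega}\,s_{n}.\qedhere
\]
\end{proof}

\begin{rem}
The estimator can be approximated in polynomial time by color coding \cite{AYZ}, as is done for other polynomial statistics in \cite{HS}. For the term of order $r$, color the indices of $S$ independently and uniformly with $r$ colors. Keep the tuples with distinct colors and multiply by $r^{r}/r!\leq e^{r}$. Given the data, the result is unbiased for that term. It is computed by a recursion over the $2^{r}\leq2n^{2}$ sets of colors.

Given the colors, each term of \eqref{expand} is replaced by a weighted $U$-statistic whose weights are symmetric and lie in $[0,e^{r}]$. By orthogonality, its $L_{2}$ norm is multiplied by at most $e^{L}\leq Cn^{3}$. The $L_{2}$ norms of the terms of \eqref{expand} add up to at most $C\theta$. An average over $n^{10}$ colorings therefore has error $O(\theta n^{-2})$ in $L_{2}$ on $\mathcal{E}(S)$, and Proposition \ref{prop:expansion} remains true. This bound on the cost is crude, and we make no claim about practical computation.
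\end{rem}

\subsection{Convergence in distribution under $H_{0}$ and $H_{1}$}

For the linear term we need Lindeberg's condition:
\begin{itemize}
\item[(L)] For every $\varepsilon>0$, \ $P\big(\psi^{2}1_{\{|\psi|>\varepsilon ns_{n}\}}\big)=o(ns_{n}^{2})$.
\end{itemize}
It holds under $H_{0}$, where $q=1$ and $\psi=0$. By \eqref{sn}, it also holds if $n\sigma^{2}=o(k\theta^{2})$, if $\psi^{2}/\sigma^{2}$ is uniformly integrable, or if $q$ is uniformly bounded and $k\to\infty$.

The first part of the next lemma follows the usual martingale argument for quadratic forms; compare \cite{PS18}.

\begin{lem}\label{lem:clt}
Assume $k\to\infty$, $R=o(n)$ and \emph{(L)}. Then
\begin{enumerate}
\item[(i)] $\Psi_{n}/s_{n}\dto N(0,1)$;
\item[(ii)] $\displaystyle\frac{1}{4J}\sum_{b=1}^{J}\big(\Psi(S_{b})-\Psi(S_{b}^{c})\big)^{2}=s_{n}^{2}+\frac{2k\theta^{2}}{n^{2}}+o_{P}(s_{n}^{2})$.
\end{enumerate}
\end{lem}

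\begin{proof}
Put $w=-\psi/(ns_{n})$, $w_{i}=w(X_{i})$, $\beta=2\theta/(n(n-1)s_{n})$ and $Y_{i}=y_{1}+\cdots+y_{i}$. By \eqref{sn} and $\Sigma\leq I$,
\[
|P(wy)|^{2}\leq Pw^{2}\leq1/n,\qquad\beta^{2}\leq C/(n^{2}k).
\]
We use Lemma \ref{lem:moments}(i) throughout.

(i) The variable $\Psi_{n}/s_{n}$ is the sum of the martingale differences $w_{i}+\beta y_{i}'Y_{i-1}$. Their conditional variances add up to
\begin{equation}
nPw^{2}+2\beta\sum_{i}P(wy)'Y_{i-1}+\beta^{2}\sum_{i}Y_{i-1}'\Sigma Y_{i-1}.\label{condvar}
\end{equation}
By \eqref{varPsi}, the mean of \eqref{condvar} tends to 1. The second term has standard deviation at most $2\beta n\leq Ck^{-1/2}$. Since
\[
\Var(Y_{i}'\Sigma Y_{i})\leq nP|y|^{4}+2n^{2}\tr\Sigma^{4}\leq Cn^{2}k,
\]
the third term has standard deviation at most $C\beta^{2}n^{2}\sqrt{k}\leq Ck^{-1/2}$. Hence \eqref{condvar} tends to 1 in probability. Next,
\[
\beta^{4}\sum_{i}E(y_{i}'Y_{i-1})^{4}\leq\beta^{4}n\big(nE(y_{1}'y_{2})^{4}+3n^{2}P|y|^{4}\big)\leq\frac{CR}{nk}\to0.
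\]
Together with (L), this gives Lindeberg's condition for the martingale differences. These are the two hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, and (i) follows.

(ii) Let $S$ be a uniform half-sample. Put $e_{i}=1$ on $S$ and $e_{i}=-1$ on $S^{c}$. A pair $(i,j)$ enters $\Psi(S)-\Psi(S^{c})$ with the factor $(e_{i}+e_{j})/2$. Hence
\[
\frac{\Psi(S)-\Psi(S^{c})}{2s_{n}}=\sum_{i}e_{i}u_{i},\qquad u_{i}=w_{i}+\widetilde{\beta}t_{i},\qquad t_{i}=\sum_{j\neq i}y_{i}'y_{j},
\]
where $\widetilde{\beta}=\beta(n-1)/(n-2)$. Given the data, $\sum e_{i}u_{i}$ has second moment
\[
\frac{n}{n-1}\sum u_{i}^{2}-\frac{1}{n-1}\Big(\sum u_{i}\Big)^{2}.
\]
Its conditional fourth moment is at most $12(\sum u_{i}^{2})^{2}$. To see this, generate $S$ by pairing the indices at random and choosing one index independently from each pair. Since $\sum u_{i}=O_{P}(1)$ and $J\to\infty$, Chebyshev's inequality reduces (ii) to
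\begin{equation}
\sum u_{i}^{2}=nPw^{2}+\frac{4k\theta^{2}}{n^{2}s_{n}^{2}}+o_{P}(1).\label{sumu}
\end{equation}

We treat the three terms of the square in turn. First, (L) and truncation give $\sum w_{i}^{2}=nPw^{2}+o_{P}(1)$ and $\max_{i}|w_{i}|=o_{P}(1)$.

In the cross term we may therefore replace $w$ by $\overline{w}=w1_{\{|w|\leq1\}}$. We have $|P(\overline{w}y)|^{2}\leq1/n$ and $P(\overline{w}^{2}|y|^{2})\leq(P|y|^{4}/n)^{1/2}\leq C\sqrt{k}$. Thus
\[
\widetilde{\beta}^{2}E\Big(\sum_{i\neq j}\overline{w}_{i}y_{i}'y_{j}\Big)^{2}\leq\widetilde{\beta}^{2}\Big(n^{3}|P(\overline{w}y)|^{2}+2n^{2}P(\overline{w}^{2}|y|^{2})\Big)\leq Ck^{-1/2}.
\]

Finally, with sums over distinct indices,
\[
\sum_{i}t_{i}^{2}=\sum_{i,j}(y_{i}'y_{j})^{2}+(n-2)\sum_{j,l}y_{j}'\Sigma y_{l}+\sum_{i,j,l}y_{j}'(y_{i}y_{i}'-\Sigma)y_{l}.
\]
The mean is $n(n-1)\tr\Sigma^{2}$. The variances of the three terms are at most
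\[
C\big(n^{3}P|y|^{4}+n^{2}E(y_{1}'y_{2})^{4}\big),\qquad Cn^{4}\tr\Sigma^{4},\qquad Cn^{3}P|y|^{4},
\]
and each is $O(n^{4}k)$. Since $\widetilde{\beta}^{4}\leq C/(n^{4}k^{2})$, we get $\widetilde{\beta}^{2}\sum t_{i}^{2}=4k\theta^{2}/(n^{2}s_{n}^{2})+o_{P}(1)$. This proves \eqref{sumu}.
\end{proof}

We can now state the main result.

\begin{thm}\label{th:main}
Let $k\to\infty$, and assume \emph{(A)} or \emph{(B)}.
\begin{enumerate}
\item[(i)] We have $\hchi-\chi^{2}=\Psi_{n}+o_{P}(s_{n})=O_{P}(s_{n})$.
\item[(ii)] If \emph{(L)} holds, then
\[
\frac{\hchi-\chi^{2}}{s_{n}}\dto N(0,1)\qquad\text{and}\qquad\frac{\widehat{s}_{n}}{s_{n}}\overset{P}{\longrightarrow}1.
\]
\item[(iii)] If $n\chi^{2}/\sqrt{2k}\to t\in[0,\infty)$, then
\[
\frac{n\hchi}{\sqrt{2k}}\dto N(t,1).
\]
In particular, the limit under $H_{0}$ is $N(0,1)$. If $n\chi^{2}/\sqrt{2k}\to\infty$, this statistic tends to $+\infty$ in probability.
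\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma \ref{lem:pilot}, all the events $\mathcal{E}(S_{b})$ and $\mathcal{E}(S_{b}^{c})$ hold with probability at least $1-CJn^{-1/2}\to1$. Write $\rho(S)=\vartheta(S)-\theta-\Psi(S)$. Lemma \ref{lem:Lambda}, Proposition \ref{prop:expansion} and Markov's inequality give
\begin{equation}
\frac{1}{J}\sum_{b=1}^{J}\big(\rho(S_{b})^{2}+\rho(S_{b}^{c})^{2}\big)=o_{P}(s_{n}^{2}).\label{remainder}
\end{equation}
Given the data, the variables $(\Psi(S_{b})+\Psi(S_{b}^{c}))/2$ are i.i.d.\ with mean $\Psi_{n}$. By \eqref{varPsi}, their average differs from $\Psi_{n}$ by $O(s_{n}/\sqrt{J})$ in $L_{2}$. This proves (i).

(ii) The limit law follows from (i) and Lemma \ref{lem:clt}(i). By \eqref{remainder}, Lemma \ref{lem:clt}(ii) and the triangle inequality in $\mathbb{R}^{J}$,
\[
\widehat{v}=s_{n}^{2}+2k\theta^{2}/n^{2}+o_{P}(s_{n}^{2}).
\]
Since $\sigma^{2}\leq Pq^{4}\leq R\theta^{2}$, we have $s_{n}=o(\theta)$, and so $\widehat{\theta}/\theta\to1$ in probability. As $2k\theta^{2}/n^{2}\leq s_{n}^{2}$, the claim on $\widehat{s}_{n}$ follows.

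(iii) The function $g=q-1$ belongs to $V$, with $Pg=0$ and $Pg^{2}=\chi^{2}$. Since $q^{2}=1+2g+g^{2}$,
\begin{equation}
\sigma\leq2\sqrt{\chi^{2}}+\sqrt{R}\,\chi^{2}.\label{sigmabound}
\end{equation}
If $\chi^{2}=O(\sqrt{k}/n)$, then $\theta\to1$ and $n\sigma^{2}=O(\sqrt{k}+kR/n)=o(k)$. Hence (L) holds and $s_{n}\sim\sqrt{2k}/n$, so (ii) applies. If $n\chi^{2}/\sqrt{k}\to\infty$, then \eqref{sn} and \eqref{sigmabound} give $s_{n}=o(\chi^{2})$. By (i), $\hchi/\chi^{2}\to1$ in probability.
\end{proof}

\begin{rem}
Conditions (A) and (B) serve only to ensure that $R+\Lambda=o(n)$ and that Lemma \ref{lem:pilot} holds. The theorem is therefore valid whenever $R+\Lambda=o(n)$, with any preliminary estimate for which the conclusion of that lemma is true.

Parts (i) and (ii) do not use the fact that the first coordinates of $\phi$ and $a$ equal 1. Under (A) they give $\widehat{\theta}-\theta=-P_{n}\psi+o_{P}(\theta/\sqrt{n})$ for any quadratic form $\theta=a'G^{-1}a$ with $a\neq0$. Bilinear forms follow by polarization. Thus, for the precision matrix functionals considered in \cite{CK}, bounded kurtosis allows the range $k\log^{2}n=o(n)$ to be replaced by $k=o(n)$.
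\end{rem}

\subsection{Comparison with the plug-in statistic}

For small $k$, the correction amounts to subtracting $k\theta/n$ from $\chi_{n,k}^{2}$. The next result gives the limit law of $\chi_{n,k}^{2}$ under both hypotheses.

\begin{prop}\label{prop:plugin}
Let $k\to\infty$ and $kP|z|^{4}=o(n)$. Then
\[
\chi_{n,k}^{2}-\chi^{2}-\frac{k(1+\chi^{2})}{n}=\Psi_{n}+o_{P}(s_{n}).
\]
Under \emph{(L)}, the left-hand side divided by $s_{n}$ converges in distribution to $N(0,1)$.
\end{prop}

\begin{proof}
Note that $R\leq P|z|^{4}=o(n)$. Since $E\|P_{n}\Delta\|_{2}^{2}\leq P|z|^{4}/n$, we have $\|P_{n}\Delta\|=o_{P}(k^{-1/2})$. With probability tending to 1, therefore,
\[
1+\chi_{n,k}^{2}=\ell'(I+P_{n}\Delta)^{-1}\ell=\theta-P_{n}\psi+(P_{n}\xi)'(I+P_{n}\Delta)^{-1}P_{n}\xi.
\]
By Lemma \ref{lem:moments}(ii), $E|P_{n}\xi|^{2}=\tr\Gamma/n\leq2\sqrt{p}\,s_{n}$. The last term is thus $|P_{n}\xi|^{2}+o_{P}(s_{n})$. Separating the diagonal terms and using the same lemma, we obtain
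\[
\chi_{n,k}^{2}-\chi^{2}=\Psi_{n}+n^{-1}P_{n}|\xi|^{2}+o_{P}(s_{n}).
\]
Finally $|\xi|^{2}=\theta(|z|^{2}-1)+\psi(|z|^{2}-2)$ and $P|z|^{2}=k+1$. Hence
\[
E\big|P_{n}|\xi|^{2}-k\theta\big|\leq\theta(P|z|^{4}/n)^{1/2}+C\sigma(P|z|^{4})^{1/2}=o(ns_{n}).
\]
The last assertion is Lemma \ref{lem:clt}(i), whose proof does not require $n$ to be even.
\end{proof}

\begin{rem}
Theorem 3.7 of \cite{BL} is a special case. The KMT inequality for one observation bounds $F_{0}=\sup_{f}|f-Pf|$ by the supremum of a bounded Gaussian process plus a variable with an exponential tail. So $F_{0}$ has moments of all orders. We have $|z|^{2}\leq1+kF_{0}^{2}/\lambda_{1,k}$ and $\lambda_{1,k}\leq PF_{0}^{2}$. Also $P(|z|^{2}g^{2})\leq P(|z|^{3}|g|)\leq(P|z|^{6})^{1/2}$ for $g\in V$ with $Pg^{2}=1$. Therefore \eqref{BLrate} gives
\[
kP|z|^{4}\leq Ck^{3}/\lambda_{1,k}^{2}=o(n),\qquad R\leq C(k/\lambda_{1,k})^{3/2}=o(n^{3/4}).
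\]
Proposition \ref{prop:plugin} now yields \eqref{BLlimit}. Condition (B) holds as well, so that $n\hchi=n\chi_{n,k}^{2}-k+o_{P}(\sqrt{k})$ under $H_{0}$.
\end{rem}

\subsection{Optimality of the condition $k=o(n)$}

Consider the constraints $\int x\,dQ(x)=0$ on $\mathbb{R}^{k}$. If $P=N(\mu,\Sigma_{0})$, then $\kappa\leq3$ and $\chi^{2}=\mu'\Sigma_{0}^{-1}\mu$. Bai and Saranadasa \cite{BS} observed that Hotelling's test loses power when the dimension is proportional to $n$. The next theorem shows that every statistic loses something in that range. Its proof is the second moment method (see \cite{IS}), applied to alternatives whose variance is reduced in the direction of the mean.

\begin{thm}\label{th:lower}
Let $k\to\infty$ and $b>0$. Let $T_{n}$ be a statistic, possibly randomized, such that $T_{n}\dto N(bt,1)$ for every $t\geq0$ and every sequence of nonsingular Gaussian laws with $n\chi^{2}/\sqrt{2k}\to t$. Then $b\leq1$. If $\limsup k/n>0$, then $b<1$.
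\end{thm}

\begin{proof}
Fix $t>0$ and $c\in[0,1/2]$. Define $\delta>0$ by $\delta^{2}=(1-c)t\sqrt{2k}/n$. For $v\in\{-k^{-1/2},k^{-1/2}\}^{k}$, let $P_{v}=N(\delta v,I-cvv')$, and let $P_{0}=N(0,I)$. Each $P_{v}$ satisfies $n\chi^{2}/\sqrt{2k}=t$. With $\rho=v'\widetilde{v}$, a Gaussian integration in the span of $v$ and $\widetilde{v}$ gives
\[
\int\frac{dP_{v}}{dP_{0}}\frac{dP_{\widetilde{v}}}{dP_{0}}\,dP_{0}=(1-c^{2}\rho^{2})^{-1/2}\exp\Big(\frac{\delta^{2}\rho}{1+c\rho}\Big)\leq\exp(\delta^{2}\rho+c^{2}\rho^{2}).
\]

Let $\mathcal{L}_{n}$ be the density, with respect to $P_{0}^{\otimes n}$, of the uniform mixture of the laws $P_{v}^{\otimes n}$. For independent uniform $v$ and $\widetilde{v}$, the variable $Y=\sqrt{k}\,\rho$ satisfies $Ee^{sY}\leq e^{s^{2}/2}$ for all real $s$. Suppose that $2c^{2}n/k\leq\beta$ for a constant $\beta\in[0,1)$. Put $\lambda=\sqrt{2}(1-c)t$, and let $g$ be an independent standard normal variable. Then
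\begin{align*}
E_{0}\mathcal{L}_{n}^{2}&\leq Ee^{\lambda Y+\beta Y^{2}/2}=Ee^{(\lambda+\sqrt{\beta}g)Y}\leq Ee^{(\lambda+\sqrt{\beta}g)^{2}/2}\\
&=(1-\beta)^{-1/2}\exp\Big(\frac{(1-c)^{2}t^{2}}{1-\beta}\Big)=:K_{t}.
\end{align*}

The hypothesis holds for every sequence $v=v_{n}$, so $T_{n}\dto N(bt,1)$ under the mixture. For bounded continuous $f$ we have $(E_{0}\mathcal{L}_{n}f(T_{n}))^{2}\leq K_{t}E_{0}f(T_{n})^{2}$. In the limit,
\[
\big(Ef(g+bt)\big)^{2}\leq K_{t}\,Ef(g)^{2}.
\]
Let $f$ increase to $x\mapsto e^{btx}$. This gives $e^{b^{2}t^{2}}\leq K_{t}$. Letting $t\to\infty$, we obtain
\[
b^{2}\leq(1-c)^{2}/(1-\beta).
\]
The choice $c=\beta=0$ yields $b\leq1$. If $k/n\geq\gamma>0$ along a subsequence, work on that subsequence and take $\beta=2c^{2}/\gamma$. The right-hand side is then smaller than 1 for small $c>0$.
\end{proof}

Theorem \ref{th:main}(iii) attains $b=1$ for all $k=o(n)$. Conversely, by \eqref{sigmabound}, any estimator satisfying \eqref{mainlimit} with $k=O(n)$ would give a statistic with $b=1$; here one uses \eqref{sigmabound} with $\kappa\leq3$ in place of $R$, which its proof allows. Hence the local limit in Theorem \ref{th:main}(iii) is attainable if and only if $k=o(n)$, and its variance cannot be reduced. This does not exclude normal limits with a larger variance when $k$ is proportional to $n$.

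\section{Application: marginal distributions}

Let $P$ be a law on $[0,1]^{d}$ and let $Q_{0}$ be the uniform law. Let $\Omega$ be the set of signed measures whose $d$ marginals are uniform. Divide each axis into $N\geq2$ intervals, with lengths between $1/(C_{0}N)$ and $C_{0}/N$ for a fixed $C_{0}$. Let $\Omega_{n}$ prescribe that the marginal mass of each interval is its length. Then $k=d(N-1)$, and $V$ consists of the sums $\sum_{j}g_{j}(x_{j})$ of step functions. We assume that, for a fixed $\alpha>0$,
\begin{equation}
Pg^{2}\geq\alpha\,Q_{0}g^{2}\qquad\text{for all }g\in V.\label{alpha}
\end{equation}
This holds when $P$ has a density bounded below by $\alpha$, which is the assumption of \cite{BL}.

For fixed $d$, the null limit is obtained in \cite[Theorem 3.13]{BL} when $k^{7}=o(n)$. For $d=2$, it is obtained in \cite[Theorem 3.15]{BL} when $k^{3}\log^{2}n=o(n)$. The corrected estimate allows much finer grids and a growing dimension. The grid can even be fine enough to estimate $\chi^{2}(\Omega,P)$ itself. The smoothness $1/4$ required for this is the one familiar from quadratic functionals of a density \cite{BR}.

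\begin{thm}\label{th:marginals}
Assume \eqref{alpha} and $k\to\infty$.
\begin{enumerate}
\item[(i)] The conclusions of Theorem \ref{th:main} hold if $k\log n=o(n)$, where both $d$ and $N$ may grow.
\item[(ii)] They also hold if $d=o(n)$, $N$ is bounded, and the coordinates form an $r$-dependent sequence under $P$, for a fixed $r$.
\item[(iii)] Let $d$ and $P$ be fixed. Suppose that $P$ has a density $\pi\geq\alpha$ which is H\"older continuous of order $s\in(1/4,1]$. If $N=\lceil n/\log^{2}n\rceil$, then, whether or not $P\in\Omega$,
\[
\frac{\hchi-\chi^{2}(\Omega,P)}{\widehat{s}_{n}}\dto N(0,1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $g\in V$ as $c+\sum_{j}g_{j}(x_{j})$ with $Q_{0}g_{j}=0$. The summands are orthogonal in $L_{2}(Q_{0})$, and $\|g_{j}\|_{\infty}^{2}\leq C_{0}N\,Q_{0}g_{j}^{2}$.

(i) By the Cauchy--Schwarz inequality, $g(x)^{2}\leq(1+C_{0}dN)Q_{0}g^{2}$. Hence
\[
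|z(x)|^{2}=\sup_{g\in V,\ Pg^{2}=1}g(x)^{2}\leq\frac{1+C_{0}dN}{\alpha}\leq Ck.
\]
Thus $R\leq Ck$, and (B) holds.

(ii) The variable $g-Pg$ splits into $r+1$ sums, each of which has independent centered terms. Therefore
\[
P(g-Pg)^{4}\leq C\Big(\sum_{j}\|g_{j}\|_{\infty}^{2}\Big)^{2}\leq C(Q_{0}g^{2})^{2}\leq C(Pg^{2})^{2},
\]
and (A) holds.

(iii) Condition (B) holds by (i). To verify (L), we show that $q$ is uniformly bounded. We have $P(qg)=Q_{0}g$ for $g\in V$. Taking $g=q$ gives $\alpha Q_{0}q^{2}\leq Q_{0}q$, and so $Q_{0}q^{2}\leq\alpha^{-2}$. Decompose $q=c+\sum_{j}g_{j}$ as above. Then $|c|\leq1/\alpha$. The function $q-g_{j}$ does not depend on $x_{j}$, and $Q_{0}|q-g_{j}|\leq1/\alpha$. For an interval $B$ of the grid on axis $j$, of length $|B|$,
\[
|B|=P(q1_{\{x_{j}\in B\}})=g_{j}(B)\,P(x_{j}\in B)+P\big((q-g_{j})1_{\{x_{j}\in B\}}\big),
\]
where $g_{j}(B)$ is the value of $g_{j}$ on $B$. The last term is at most $\|\pi\|_{\infty}|B|/\alpha$ in absolute value, and $P(x_{j}\in B)\geq\alpha|B|$. So $|g_{j}|\leq(1+\|\pi\|_{\infty}/\alpha)/\alpha$, and (L) follows.

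It remains to show that $\chi^{2}(\Omega,P)-\chi^{2}(\Omega_{n},P)=o(s_{n})$. Let $V_{\infty}$ be the space of sums $\sum_{j}h_{j}(x_{j})$ with $h_{j}\in L_{2}[0,1]$. It is closed in $L_{2}(P)$, because the norms of $L_{2}(P)$ and $L_{2}(Q_{0})$ are equivalent. By the Riesz theorem there is $q_{\infty}=\sum_{j}h_{j}$ in $V_{\infty}$ such that $P(q_{\infty}g)=Q_{0}g$ for all $g\in V_{\infty}$. As in Section 2, $\chi^{2}(\Omega,P)=Pq_{\infty}^{2}-1$, and $q$ is the orthogonal projection of $q_{\infty}$ on $V$. Hence
\begin{equation}
\chi^{2}(\Omega,P)-\chi^{2}(\Omega_{n},P)=\min_{g\in V}P(q_{\infty}-g)^{2}.\label{sievebias}
\end{equation}
The marginals of $q_{\infty}\,dP$ are uniform. Thus, for almost every $x_{j}$,
\[
h_{j}(x_{j})\int\pi(x)\,dx_{-j}=1-\int\sum_{l\neq j}h_{l}(x_{l})\,\pi(x)\,dx_{-j},
\]
where $dx_{-j}$ denotes integration over the other coordinates. Both integrals are H\"older continuous of order $s$ in $x_{j}$, and the first is at least $\alpha$. So $h_{j}$ has a version which is H\"older continuous of order $s$, and \eqref{sievebias} is $O(N^{-2s})$. Since $s>1/4$ and $s_{n}\geq\sqrt{2k}/n\geq1/(C\sqrt{n}\log n)$, this is $o(s_{n})$. Theorem \ref{th:main}(ii) completes the proof.
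\end{proof}

\end{document}
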